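# SHARP LIMITS ON ADAPTING TO WEAK ADVERSARIAL ATTACKS

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized likelihood ratio test (GLRT) has been proposed as a defense against $\ell_\infty$-bounded attacks, partly because it can profit from attacks weaker than the worst case. We determine how much any detector can profit when the attack strength varies across coordinates in an unknown way. The setting is binary testing with antipodal means, equal priors and white Gaussian noise. The budget $\epsilon$ and noise level $\sigma$ are fixed, and $d\to\infty$ signal components have magnitudes in a fixed compact subinterval of $(\epsilon/2,\epsilon)$.

We find two sharp thresholds for the residual energy that the attack leaves in these components. Below the first, no detector asymptotically improves on the minimax guarantee. Between them, improvement costs worst-case performance, along a curve that we identify. Above the second, it is asymptotically free. For a noise-aware adversary, the thresholds are $0.2414\ldots\,\sigma^2d/\ln d$ and $2e^{-2}\sigma^2d/\ln d$. For a noise-agnostic adversary, they have order $d(\ln\ln d/\ln d)^4$, with explicit constants whose ratio is two. Explicit detectors attain all four thresholds. The GLRT itself can err with probability tending to one when the residual energy is proportional to $d$.

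## 1. Introduction

A classifier designed for the worst perturbation ignores every feature that an adversary could reverse. This is wasteful when the actual attack leaves many of those features informative. A defense should ideally use whatever evidence survives, while keeping its worst-case guarantee.

Puranik, Madhow and Pedarsani [1] proposed the GLRT with this advantage in view. The test estimates the perturbation, so it may be expected to gain on attacks that are weaker than, or different from, the worst case. For binary Gaussian testing, they observed such a gain under attacks of the same reduced strength in every coordinate.

In this paper, we let the strength depend on the coordinate and find the limits of this gain over all detectors. We consider $d\to\infty$ components that the minimax rule discards, with magnitudes bounded away from both ends of $(\epsilon/2,\epsilon)$. An attack is measured by the residual energy $D$ that it leaves in them. A defender who knows the coordinate-wise strengths gains at no asymptotic cost as soon as $D/\sigma^2\to\infty$. Without this knowledge, $D$ must be almost linear in $d$.

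We obtain the exact threshold for gaining anything, the larger exact threshold for gaining at no cost, and the trade-off between them. We also find the stretched-exponential order of the gain beyond each threshold. All of this is done both for adversaries that see the noise and for those that do not.

**Related Work:** The minimax rule is due to Bhagoji, Cullina and Mittal [3]. The extended version [2] of [1] distinguishes noise-aware from noise-agnostic attacks. It finds the worst attack on the GLRT by a monotonicity argument, which we reuse. Conflicts between clean accuracy and robustness in Gaussian models are studied in [4, 5], where the two conditions being compared are known to the designer. Saha and Ramdas [6] obtain instance-optimal robust sequential tests on a fixed finite alphabet.

The closest technical work concerns testing a convex null hypothesis [7, 8] and tolerant testing [9]. For an orthant, [8] places the critical squared separation between the orders $\sigma^2d/\ln^3d$ and $\sigma^2d$. Our noise-agnostic attack takes from [7, 8] the idea of matching moments with an atom just outside an interval. The Hermite estimator and chi-square calculation follow [10, 11]. In the noise-aware case, we use monotone couplings, applied to adversarial risk in [12], and tail thresholds of the kind used in sparse detection [13]. Separations between adaptive and oblivious adversaries in other problems appear in [14, 15]. To our knowledge, the thresholds and trade-off below, including their matching constants, are new.

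## 2. Attacks of unknown profile

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max(x,0)$. The standard Gaussian density and tail are $\phi$ and $Q$, and $\mathcal N_\theta$ is the law $\mathcal N(\theta,1)$. As in [1], let $g_\epsilon(x)=\operatorname{sign}(x)(|x|-\epsilon)_+$ and $f_\epsilon(x)=x-g_\epsilon(x)$, applied coordinate-wise.

**Gaussian hypothesis testing:** The two equally likely hypotheses are
$$\mathcal H_k:\ \mathbf X=(-1)^k\boldsymbol\mu+\mathbf e+\mathbf N,\qquad k=0,1,$$
where $\mathbf N\sim\mathcal N(0,\sigma^2I_n)$ and $\|\mathbf e\|_\infty\le\epsilon$. The GLRT chooses the smaller of the costs $C_k=\|g_\epsilon(\mathbf X-(-1)^k\boldsymbol\mu)\|^2$. The minimax rule [3] uses the sign of $Z$ and has worst-case error $Q(s)$, where
$$Z=\frac{g_\epsilon(\boldsymbol\mu)^T\mathbf X}{\sigma\|g_\epsilon(\boldsymbol\mu)\|},\qquad s=\frac{\|g_\epsilon(\boldsymbol\mu)\|}{\sigma}.$$

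**Standing assumptions:** Fix $\epsilon,\sigma>0$ and a compact interval $I\subset(\epsilon/2,\epsilon)$. The first $d$ components, called *weak*, satisfy $|\mu_i|\in I$. By changing signs, we take them to be positive. The number and values of the other components are arbitrary, subject only to $s>0$. Asymptotic notation refers to $d\to\infty$ and is uniform over these templates.

Put $a_i=\epsilon-\mu_i$ and $A=\sum_{i\le d}a_i^2$. In weak coordinate $i$, either hypothesis can produce any mean in $[-a_i,a_i]$.

**Attack profiles:** A profile $\boldsymbol\kappa\in[0,\epsilon]^n$ restricts the attack to the box $\mathcal B(\boldsymbol\kappa)=\{\mathbf e:|e_i|\le\kappa_i\text{ for all }i\}$. Its *residual energy* is
$$D(\boldsymbol\kappa)=\sum_{i\le d}(\mu_i-\kappa_i-a_i)_+^2 .$$
On the weak coordinates, this is the least squared distance from an attacked mean to anything that the other hypothesis can produce with the full budget. It is also their contribution to the noiseless GLRT statistic $C_1-C_0$ under $\mathcal H_0$ and the attack $e_i=-\kappa_i$. A component with $|\mu_i|\le\epsilon/2$ would contribute nothing, which explains the range of $I$.

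**Risk formulation:** A detector $\hat{\mathcal H}$ is any Borel map into $\{0,1\}$. It may depend on every parameter except the profile. Against a *noise-aware* adversary, its risk is
$$R(\boldsymbol\kappa)=\frac12\sum_{k=0}^1\mathbb E\sup_{\mathbf e\in\mathcal B(\boldsymbol\kappa)}\mathbf 1\{\hat{\mathcal H}((-1)^k\boldsymbol\mu+\mathbf e+\mathbf N)\ne k\}.$$
For a *noise-agnostic* adversary, the supremum is taken outside the expectation. In each model we compare
$$R_{\rm worst}=R(\epsilon\mathbf 1)\qquad\text{and}\qquad R_c=\sup\{R(\boldsymbol\kappa):D(\boldsymbol\kappa)\ge c\,r_d\},$$
where the scale $r_d$ is given next. For fixed $c$ and large $d$, the minimax rule has $R_{\rm worst}=R_c=Q(s)$.

## 3. Limits of adaptation

The two models have the following scales and constants.

| | Noise-aware | Noise-agnostic |
|---|---|---|
| $r_d$ | $\sigma^2d/\ln d$ | $A\,(\ln\ln d/\ln d)^4$ |
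| $c_-$ | $\max_{u>0}\dfrac{u^2}{2(1+e^u)}\approx0.2414$ | $\max_{u>0}\dfrac{u^4}{4(1+\cosh u)}\approx2.266$ |
| $c_+$ | $\max_{u>0}\dfrac{u^2}{2e^u}=\dfrac2{e^2}\approx0.2707$ | $2c_-\approx4.532$ |
| $\nu$ | $1$ | $4$ |

**Theorem 1 (thresholds and trade-off).** *Under the standing assumptions, fix $c>0$ and either adversary. There is a sequence $\delta=\delta_d\to0$ such that the following hold for all large $d$ and all $z\ge0$.*

*(a) If $c<c_-$, every detector has $R_c\ge(1-\delta)Q(s)$.*

*(b) If $c<c_+$, every detector with $R_{\rm worst}\le(1-\delta)Q(s-z)$ has $R_c\ge(1-\delta)Q(s+z)$.*

*(c) If $c>c_-$, some detector has $R_{\rm worst}\le Q(s-z)$ and $R_c\le Q(s+z)+\delta Q(s-z)$.*

*(d) If $c>c_+$, some detector has $R_{\rm worst}\le(1+\delta)Q(s)$ and $R_c\le\delta Q(s)$.*

For $c_-<c<c_+$ and fixed $s$, the limiting frontier of $(R_{\rm worst},R_c)$ is therefore the curve $(Q(s-z),Q(s+z))$. If instead $s\to\infty$, take $z=(\ln K)/s$. Dividing $R_c$ by a fixed factor $K>1$ then asymptotically costs the same factor in $R_{\rm worst}$.

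**Theorem 2 (size of the gain).** *Under the same assumptions, for fixed $c>c_-$,*
$$\inf_{\hat{\mathcal H}}R_c=Q(s)\exp\!\big(-d^{\,1-(c_-/c)^{1/\nu}+o(1)}\big).$$
*For fixed $c>c_+$,*
$$\inf_{\hat{\mathcal H}:\ R_{\rm worst}\le\frac32Q(s)}R_c=Q(s)\exp\!\big(-d^{\,1-(c_+/c)^{1/\nu}+o(1)}\big).$$

The two thresholds come from two kinds of confusion in the weak coordinates. Below $c_-$, a weak attack on one class can imitate a weak attack on the other. Below $c_+$, it can imitate a full-budget attack on the other.

For the proofs, rescale so that $\sigma=1$. There is a fixed $a_0>0$ with $a_i\ge a_0$ and $\mu_i-a_i\ge a_0$ for all $i\le d$. The noise-aware proofs use no other bounds on the weak components. In that model, both theorems therefore remain valid if $\sigma$ varies with $d$ and stays bounded above.

Since $-1\le(\ln Q)''\le0$, we have for $s,z\ge0$
$$e^{-z^2}Q(s)^2\le Q(s+z)Q(s-z)\le Q(s)^2,\qquad \frac{Q(s-z)}{Q(s)}\ge2Q(-z).\tag{1}$$
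Given a fixed $\gamma>0$, we put $\lambda=\sqrt{2\gamma\ln d}$ and let $L$ be the least odd integer above $\gamma\ln d/\ln\ln d$. Then
$$Q(\lambda)=d^{-\gamma+o(1)},\qquad L!=d^{\gamma+o(1)},\qquad K^L=d^{o(1)}\ \text{ for fixed }K>0.$$

### 3.1. Analysis of attacks

We attack the weak coordinates independently, using a random profile that is independent of the noise. The perturbation $e_i$ depends on $N_i$ only in the noise-aware model. Call such an attack *admissible* if $\Pr(D(\boldsymbol\kappa)<cr_d)\le e^{-\Omega(d)}$. We write $P^-$ for the reflection of a measure $P$ through the origin.

**Proposition 1.** *Fix $c,\gamma>0$. For large $d$, the following hold with some $\tau\le d^{-\gamma+o(1)}$.*

*(i) If $c\gamma^\nu<c_-$, there is an admissible attack under $\mathcal H_0$ such that the law $P_i$ of each $X_i$, $i\le d$, satisfies $\chi^2(P_i\|\Pi_i)\le\tau$ for some law $\Pi_i=\Pi_i^-$.*

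*(ii) If $c\gamma^\nu<c_+$, there are an admissible attack under $\mathcal H_0$ with laws $P_i$, and an attack of budget $\epsilon$ under $\mathcal H_1$ with laws $P_i'$, such that $\chi^2(P_i'\|P_i)\le\tau$.*

The noise-aware construction rests on the next lemma. It shows that shifts of size at most $a$ can imitate a mixture with one mean beyond $a$.

**Lemma 1.** *Fix $u>0$ and $0<q<e^{-u}$. For all large $\lambda$ and all $a\ge a_0$, put $t=u/\lambda$ and $M=q\mathcal N_{a+t}+(1-q)\mathcal N_0$. There is a continuous $J:\mathbb R\to[0,a]$ such that the law $M'$ of $N+J(N)$, with $N\sim\mathcal N_0$, satisfies $\chi^2(M'\|M)\le q^{-2}Q(\lambda)$.*

*Proof.* Define
$$\Delta(y)=Q(y)-M((a+y,\infty))=Q(y)-qQ(y-t)-(1-q)Q(y+a).$$
Then
$$\Delta'(y)/\phi(y)=qe^{yt-t^2/2}+(1-q)e^{-ya-a^2/2}-1 .$$
This function is convex and tends to $+\infty$ as $y\to-\infty$. At $y=\lambda$ it is at most $qe^u+e^{-\lambda a_0}-1<0$. Thus $\Delta$ first increases and then decreases on $(-\infty,\lambda]$. Also $\Delta(-\infty)=0$, and $\Delta(\lambda)/Q(\lambda)\to1-qe^u>0$ uniformly in $a\ge a_0$. Hence $\Delta\ge0$ on $(-\infty,\lambda]$.

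Let $U$ be the increasing map defined by $M((U(y),\infty))=Q(y)$, so that $U(N)\sim M$. Since $M$ stochastically dominates $\mathcal N_0$, we have $U(y)\ge y$. The bound on $\Delta$ gives $U(y)\le y+a$ for $y\le\lambda$. Set $J(y)=\min(U(y)-y,a)$.

If $N+J(N)\ne U(N)$, then $U(N)>N+J(N)=N+a>a+\lambda$. So $M'=M$ on $(-\infty,a+\lambda]$. On the complement, $\phi(x-a)\le\phi(x-a-t)$, and therefore
$$M'\le M+\mathcal N_a\le(1+1/q)M .$$
Thus $|dM'/dM-1|\le1/q$, and this difference vanishes outside a set of $M$-measure at most $Q(\lambda)$. ∎

**Proof of Proposition 1, noise-aware case:** Apply Lemma 1 in coordinate $i$ with $a=a_i$. Under $\mathcal H_0$, to *expose* this coordinate means to choose $\kappa_i=\mu_i-a_i-t$ and $e_i=-\kappa_i$. This is allowed for large $d$. It gives $X_i\sim\mathcal N_{a_i+t}$ and contributes $t^2=u^2/(2\gamma\ln d)$ to $D$. Unexposed coordinates have $\kappa_i=\epsilon$.

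For (ii), take $u=2$ and $q<e^{-2}$ with $qu^2/2>c\gamma$. Expose each coordinate with probability $q$, and otherwise use $e_i=-\mu_i$. Then $P_i=M$. Under $\mathcal H_1$, use $e_i=\mu_i+J(N_i)\in[\mu_i,\epsilon]$, which gives $P_i'=M'$.

For (i), let $u$ attain $c_-$. Choose $q<e^{-u}$ so that $p=q/(1+q)$ satisfies $pu^2/2>c\gamma$. Expose each coordinate with probability $p$, and otherwise use $e_i=-\mu_i-J(-N_i)$. Then $P_i=p\mathcal N_{a_i+t}+(1-p)(M')^-$. Replacing $M'$ by $M$ gives the symmetric law
$$\Pi_i=p\mathcal N_{a_i+t}+p\mathcal N_{-a_i-t}+(1-2p)\mathcal N_0 .$$
Joint convexity of $\chi^2$ gives $\chi^2(P_i\|\Pi_i)\le q^{-2}Q(\lambda)$.

In both cases $D/t^2$ is binomial, and $\mathbb ED/(cr_d)$ is a constant greater than one. Hoeffding's inequality gives admissibility. ∎

**Proof of Proposition 1, noise-agnostic case:** Let $u$ attain $c_-$. Put $x_*=\cosh(u/L)$ and $x_j=\cos(j\pi/L)$ for $0\le j\le L$. Lagrange interpolation gives weights $\ell_j$, of sign $(-1)^j$, such that
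$$\psi(x_*)=\sum_j\ell_j\psi(x_j)$$
for every polynomial $\psi$ of degree at most $L$. Taking $\psi=1$ gives $\sum_j\ell_j=1$. Taking the Chebyshev polynomial $T_L$ gives $\sum_j|\ell_j|=\cosh u$. With $q=2/(1+\cosh u)$, it follows that
$$W=q\Big(\delta_{x_*}+\sum_{j\text{ odd}}|\ell_j|\delta_{x_j}\Big),\qquad W'=q\sum_{j\text{ even}}\ell_j\delta_{x_j}$$
are probability measures with the same first $L$ moments. Here $\delta_x$ is the point mass at $x$.

Under $\mathcal H_0$, draw $\xi_i\in[-1,x_*]$ and use $\kappa_i=-e_i=\mu_i-a_i\xi_i$, which lies in $[0,\epsilon]$ for large $d$. Then $X_i=a_i\xi_i+N_i$ and
$$D=(x_*-1)^2\sum_{i\le d}a_i^2\,\mathbf 1\{\xi_i=x_*\}.$$

For (ii), take $\xi_i\sim W$. Since $x_*-1\sim u^2/(2L^2)$, we get $\mathbb ED=(c_+\gamma^{-4}+o(1))r_d$. Under $\mathcal H_1$, use $e_i=\mu_i+a_i\xi_i'$ with $\xi_i'\sim W'$. This respects the budget because $|\xi_i'|\le1$.

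For (i), take $\xi_i\sim\frac12(W+(W')^-)$, so that $\mathbb ED=(c_-\gamma^{-4}+o(1))r_d$. Let $\Pi_i$ be the law of $a_i\xi_i'+N_i$ with $\xi_i'\sim\frac12(W'+(W')^-)$, which is symmetric. In both cases Hoeffding's inequality gives admissibility.

In each case we must compare two Gaussian mixtures whose mixing laws lie in $[-\epsilon,\epsilon]$ and share $L$ moments. Subtract their common mean, and let $m_j,m_j'$ be the resulting moments, each at most $(2\epsilon)^j$ in magnitude. The first mixture has density $\phi(x)\sum_jm_j\mathrm{He}_j(x)/j!$, and similarly for the second. Here the Hermite polynomials $\mathrm{He}_j$ are orthogonal under $\phi$, with squared norms $j!$. By Jensen's inequality, both densities are at least $e^{-2\epsilon^2}\phi(x)$. In either direction, therefore,
$$\chi^2\le e^{2\epsilon^2}\sum_{j>L}\frac{(m_j-m_j')^2}{j!}\le4e^{2\epsilon^2}\sum_{j>L}\frac{(2\epsilon)^{2j}}{j!}=d^{-\gamma+o(1)}.\qquad∎$$

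**Lower bounds in Theorems 1 and 2:** For $i>d$, use $\kappa_i=\epsilon$ and $e_i=-(-1)^kf_\epsilon(\mu_i)$ under $\mathcal H_k$. These coordinates are Gaussian with means $(-1)^kg_\epsilon(\mu_i)$ and are independent of the first $d$. The two mean vectors are at distance $2s$.

Fix a detector and a value $\mathbf x$ of the first $d$ coordinates. Let $\alpha(\mathbf x)$ and $\beta(\mathbf x)$ be its error probabilities over the remaining coordinates under $\mathcal H_0$ and $\mathcal H_1$. The Neyman–Pearson lemma gives
$$\alpha\ge\Psi(\beta),\qquad\beta\ge\Psi(\alpha),\qquad\alpha+\beta\ge2Q(s),\tag{2}$$
where $\Psi$ is the convex decreasing function with $\Psi(Q(s-z))=Q(s+z)$ for all real $z$.

Let $P=\bigotimes_iP_i$, and let $P_\circ\le P$ be its part arising from the event $D(\boldsymbol\kappa)\ge cr_d$. The missing mass is at most $e^{-\Omega(d)}$. An attack $\mathbf e(\mathbf N)$ on one hypothesis has a mirror image $-\mathbf e(-\mathbf N)$ on the other, with the same profile. Averaging over profiles gives
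$$2R_c\ge\int[\alpha(\mathbf x)+\beta(-\mathbf x)]\,dP_\circ(\mathbf x).\tag{3}$$

First use Proposition 1(i). Since $\int(\sqrt{dP_i}-\sqrt{d\Pi_i})^2\le\tau$ and $\Pi_i$ is symmetric, the triangle inequality gives $\int\sqrt{dP_i\,dP_i^-}\ge1-2\tau$. Hence $\rho=\int\sqrt{dP\,dP^-}\ge(1-2\tau)^d$. By Cauchy–Schwarz, the measure $\min(P,P^-)$ has mass at least $1-\sqrt{1-\rho^2}$. Now (2) and (3) give
$$R_c\ge Q(s)\big(1-\sqrt{1-\rho^2}-e^{-\Omega(d)}\big).$$

If $c<c_-$, we may choose $\gamma>1$. Then $\rho\to1$, which proves Theorem 1(a). If $c>c_-$, take any $\gamma<(c_-/c)^{1/\nu}$. Since $1-\sqrt{1-\rho^2}\ge\rho^2/2$, we get
$$R_c\ge Q(s)\exp(-d^{1-\gamma+o(1)}).\tag{4}$$
Letting $\gamma$ increase to $(c_-/c)^{1/\nu}$ proves the first lower bound in Theorem 2.

Next use Proposition 1(ii), and put $P'=\bigotimes_iP_i'$. The full-budget attack and its mirror image give
$$2R_{\rm worst}\ge\int[\beta(\mathbf x)+\alpha(-\mathbf x)]\,dP'(\mathbf x).\tag{5}$$
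For $\Lambda\ge0$, let $\omega=\min(P',e^\Lambda P_\circ)$, and let $w$ be its mass. Let $\bar\alpha$ and $\bar\beta$ be the averages, under $\omega/w$, of half the integrands in (3) and (5). Then $R_c\ge e^{-\Lambda}w\bar\alpha$ and $R_{\rm worst}\ge w\bar\beta$. By (2) and Jensen's inequality, $\bar\alpha\ge\Psi(\bar\beta)$. Consequently,
$$R_{\rm worst}\le wQ(s-z)\quad\Longrightarrow\quad R_c\ge e^{-\Lambda}wQ(s+z).\tag{6}$$

If $c<c_+$, choose $\gamma>1$ and $\Lambda=0$. Then $\chi^2(P'\|P)\le e^{d\tau}-1\to0$, so $w\to1$. This proves Theorem 1(b).

If $c>c_+$, take any $\gamma<(c_+/c)^{1/\nu}$ and $\Lambda=d\tau+\ln d=o(d)$. Markov's inequality gives
$$P'(dP'/dP>e^\Lambda)\le e^{-\Lambda}(1+\tau)^d\le1/d .$$
Thus $w\ge1-1/d-e^{\Lambda-\Omega(d)}\to1$. Choose $z$ with $Q(s-z)=1.6\,Q(s)$. By (1), $z<1$ and $Q(s+z)\ge Q(s)/5$. For large $d$, (6) now shows that (4) holds whenever $R_{\rm worst}\le\frac32Q(s)$. Letting $\gamma$ increase to $(c_+/c)^{1/\nu}$ proves the second lower bound in Theorem 2. ∎

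### 3.2. Analysis of detectors

Our detectors use the weak coordinates to shift the threshold of the minimax rule. A *vote* is an odd function $V(X_1,\dots,X_d)\in\{-1,0,1\}$. We use two properties under $\mathcal H_0$; oddness gives their counterparts under $\mathcal H_1$.

- The vote is *$\delta$-accurate* if, for every profile with $D\ge cr_d$, the adversary can cause $V\ne1$ with probability at most $\delta$.
- It is *$\delta$-safe* if, with the full budget, the adversary can cause $V=-1$ with probability at most $\delta$.

**Proposition 2.** *Fix $c>0$ and $0<\gamma<1$. If $c\gamma^\nu>c_-$, there is a $\delta$-accurate vote with $\delta\le\exp(-d^{1-\gamma-o(1)})$. If $c\gamma^\nu>c_+$, there is such a vote that is also $\delta$-safe.*

**Proof, noise-aware case:** Let
$$S_1=\sum_{i\le d}(X_i-a_i-\lambda)_+^2,\qquad S_0=\sum_{i\le d}(-X_i-a_i-\lambda)_+^2 .$$
These are the GLRT costs on the weak coordinates with two changes. The budget is inflated from $\epsilon$ to $\epsilon+\lambda$, and only the branch of the double-sided ReLU that faces the other class is kept.

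Put $F(t)=\mathbb E(N+t-\lambda)_+^2$ and $\Gamma=dF(0)$. Then $\Gamma\ge dQ(\lambda+1)=d^{1-\gamma-o(1)}$. A change of measure gives
$$F(t)=\mathbb E\big[(N-\lambda)_+^2e^{tN-t^2/2}\big].$$
With $\lambda'=\lambda-\frac12$, it follows that $F(t)\ge e^{\lambda't}F(0)$ for $0\le t\le1$, and $F(t)\le e^{\lambda t}F(0)$ for $t\le0$. Minkowski's inequality shows that $\sqrt F$ is convex. Hence $F(t)\ge t^2(e^{\lambda'/2}-1)^2F(0)$ for $t\ge1$. By the definitions of $c_\pm$, for large $d$ and all $t\ge0$,
$$\frac{F(t)}{F(0)}\ge\frac{(\lambda't)^2}{2c_+},\qquad1+\frac{F(t)}{F(0)}\ge\frac{(\lambda't)^2}{2c_-}.\tag{7}$$

Both votes below are nondecreasing in every $X_i$. Under $\mathcal H_0$, the worst attack within a profile is therefore $e_i=-\kappa_i$, whatever the noise. It gives $X_i=\theta_i+N_i$ with $\theta_i=\mu_i-\kappa_i\ge-a_i$. Thus, for every profile,
$$\mathbb ES_0=\sum_{i\le d}F(-\theta_i-a_i)\le\Gamma.\tag{8}$$

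Let $t_i=(\theta_i-a_i)_+$ and $E=\{i\le d:t_i>0\}$, so that $D=\sum_{i\in E}t_i^2$. For $i\in E$, the term in (8) is at most $e^{-2a_0\lambda}F(0)$. Hence
$$\mathbb ES_0\le(d-|E|)F(0)+o(\Gamma),\qquad\mathbb ES_1\ge\sum_{i\in E}F(t_i).$$
If $D\ge cr_d$, then $\lambda'^2D/2\ge(c\gamma-o(1))d$. So (7) gives
$$\mathbb ES_1-\mathbb ES_0\ge\Big(\frac{c\gamma}{c_-}-1-o(1)\Big)\Gamma,\qquad\mathbb ES_1\ge\Big(\frac{c\gamma}{c_+}-o(1)\Big)\Gamma.\tag{9}$$

A 1-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\operatorname{Var}Y\le1$ and $\Pr(|Y-\mathbb EY|>y)\le2e^{-y^2/2}$ [16]. Each $\sqrt{S_k}$ is such a function, so
$$\Pr\big(|\sqrt{S_k}-\sqrt{\mathbb ES_k}|>1+y\big)\le2e^{-y^2/2}.\tag{10}$$

If $c\gamma>c_-$, then (8) and (9) give $\sqrt{\mathbb ES_1}-\sqrt{\mathbb ES_0}=\Omega(\sqrt\Gamma)$. By (10), the vote $V=\operatorname{sign}(S_1-S_0)$ is $e^{-\Omega(\Gamma)}$-accurate.

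If $c\gamma>c_+$, fix $\eta>0$ with $1+2\eta<c\gamma/c_+$, and use
$$V=\mathbf 1\{S_1>(1+\eta)\Gamma\}-\mathbf 1\{S_0>(1+\eta)\Gamma\}.$$
By (8) and (10), the second event has probability at most $e^{-\Omega(\Gamma)}$ for every profile. By (9) and (10), the first fails with probability at most $e^{-\Omega(\Gamma)}$ when $D\ge cr_d$. ∎

**Proof, noise-agnostic case:** Put $\psi_i(\theta)=a_i^2T_L(\theta/a_i)$ and
$$\zeta_L=\sup_{x>1}\frac{(x-1)^2}{1+T_L(x)}.$$
Since $T_L\ge-1$ on $[-1,1]$,
$$\psi_i(\theta)\ge(\theta-a_i)_+^2/\zeta_L-a_i^2\qquad\text{for all }\theta\ge-a_i.\tag{11}$$
Substituting $x=\cosh(u/L)$ gives
$$L^4\zeta_L=\sup_{u>0}\frac{[L^2(\cosh(u/L)-1)]^2}{1+\cosh u}\longrightarrow c_-.\tag{12}$$
Indeed, the bracket decreases to $u^2/2$ as $L$ grows. For $L\ge3$ the ratio vanishes as $u\to\infty$, so Dini's theorem applies on $[0,\infty]$.

Obtain $\tilde\psi_i$ from $\psi_i$ by replacing each power $\theta^j$ with $\mathrm{He}_j$. Then $\tilde\psi_i(\theta+N)=\sum_j\psi_i^{(j)}(\theta)\mathrm{He}_j(N)/j!$, and so
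$$\mathbb E\tilde\psi_i(\theta+N)=\psi_i(\theta),\qquad\mathbb E\tilde\psi_i(\theta+N)^2=\sum_{j=0}^L\frac{\psi_i^{(j)}(\theta)^2}{j!}.$$
Every attacked mean in a weak coordinate has $|\theta|\le2\epsilon$. For complex $x$, $|T_L(x)|\le(2|x|+1)^L$. Cauchy's estimate on a unit circle therefore gives $|\psi_i^{(j)}(\theta)|\le j!K^L$ for a constant $K$. The second moment is thus at most $v=(L+1)L!K^{2L}=d^{\gamma+o(1)}$.

Clip at level $b=v\ln d$, and define
$$S=\sum_{i\le d}f_b\big(\tilde\psi_i(X_i)\big).$$
This statistic is odd because $L$ is odd. Clipping changes each mean by at most $v/b=1/\ln d$, and $A=\Theta(d)$. Under $\mathcal H_0$, for any profile and any fixed $\mathbf e\in\mathcal B(\boldsymbol\kappa)$, (11) therefore gives
$$\mathbb ES\ge D(\boldsymbol\kappa)/\zeta_L-(1+o(1))A .$$
So $\mathbb ES\ge-(1+o(1))A$ always. When $D\ge cr_d$, (12) improves this to
$$\mathbb ES\ge(c\gamma^4/c_--1-o(1))A .$$
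The summands of $S$ are independent, bounded by $b$, and have variance at most $v\le b$. For fixed $\eta>0$, Bernstein's inequality gives
$$\Pr(|S-\mathbb ES|>\eta A/2)\le2e^{-\Omega(d/b)}\le\exp(-d^{1-\gamma-o(1)}).$$

If $c\gamma^4>c_-$, it follows that $V=\operatorname{sign}S$ is accurate. If $c\gamma^4>c_+=2c_-$, choose $\eta>0$ with $2+2\eta<c\gamma^4/c_-$. Then $V=\operatorname{sign}(S)\,\mathbf 1\{|S|>(1+\eta)A\}$ is both accurate and safe. ∎

**Upper bounds in Theorems 1 and 2:** Given a vote and $z\ge0$, decide $\mathcal H_0$ when
$$Z+zV>0.\tag{13}$$
Under $\mathcal H_0$, every attack of budget $\epsilon$ gives $Z\ge s+Z_0$, where $Z_0=g_\epsilon(\boldsymbol\mu)^T\mathbf N/s$. This variable is standard Gaussian and independent of $N_1,\dots,N_d$. The case of $\mathcal H_1$ is symmetric. A $\delta$-accurate vote thus gives
$$R_{\rm worst}\le Q(s-z),\qquad R_c\le Q(s+z)+\delta Q(s-z).$$
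If it is also $\delta$-safe, then $R_{\rm worst}\le Q(s)+\delta Q(s-z)$. Proposition 2, with $\gamma$ close to one, now proves Theorem 1(c).

Next choose $z$ with $Q(s+z)=\sqrt\delta\,Q(s)$. By (1), $Q(s-z)\le Q(s)/\sqrt\delta$. Hence
$$R_c\le2\sqrt\delta\,Q(s),\qquad\text{and, for a safe vote,}\qquad R_{\rm worst}\le(1+\sqrt\delta)Q(s).\tag{14}$$
After renaming $\delta$, this proves Theorem 1(d). Letting $\gamma$ decrease to $(c_-/c)^{1/\nu}$ or $(c_+/c)^{1/\nu}$ proves the two upper bounds in Theorem 2. ∎

### 3.3. Comparison with a known profile and with the GLRT

**Known profile:** The size of the thresholds is due to ignorance of $\boldsymbol\kappa$. Suppose that one profile is known, with $t_i=(\mu_i-\kappa_i-a_i)_+$, and use
$$V=\mathbf 1\Big\{\sum_{i\le d}t_i(X_i-a_i)>\frac D2\Big\}-\mathbf 1\Big\{\sum_{i\le d}t_i(-X_i-a_i)>\frac D2\Big\}.$$
Under $\mathcal H_0$, the first sum is at least $D+\sum_it_iN_i$ for attacks within this profile. The second is at most $-\sum_it_iN_i$ for all attacks of budget $\epsilon$. The vote is therefore safe, and accurate for this profile, with $\delta=2Q(\sqrt D/2)$. By the argument for (14), $D\to\infty$ suffices for an unbounded gain at vanishing relative cost, against either adversary.

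**GLRT:** The unmodified GLRT can fail far above all four thresholds.

**Proposition 3.** *Under the standing assumptions, there is $c_0>0$ with the following property. If $\sum_{i>d}\mu_i^2\le c_0d$, then the noise-agnostic risk of the GLRT tends to one for some profile with $D(\boldsymbol\kappa)\ge c_0d$.*

*Proof.* The function $h(\theta)=\mathbb E\,g_\epsilon(\theta+N)^2$ is even and satisfies $0<h''\le2$. Under $\mathcal H_0$, a weak coordinate with $e_i=-\epsilon$ contributes $h(2\mu_i-\epsilon)-h(\epsilon)\le-h_0$ to $\mathbb E(C_1-C_0)$, for a constant $h_0>0$. An untouched coordinate contributes $h(2\mu_i)-h(0)\le4\mu_i^2$.

Leave $\lceil\eta d\rceil$ weak coordinates and all coordinates $i>d$ untouched, and attack the rest fully. Then $D\ge\eta a_0^2d$, and
$$\mathbb E(C_1-C_0)\le\big(-(1-\eta)h_0+4\eta\epsilon^2+4c_0\big)d+O(1).$$
For small enough $\eta$ and $c_0\le\eta a_0^2$, this is at most $-h_0d/2$ for large $d$. The function $C_1-C_0$ is $4\|\boldsymbol\mu\|$-Lipschitz in $\mathbf X$, so its variance is $O(d)$. Chebyshev's inequality and symmetry complete the proof. ∎

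## 4. Numerical examples

We take the first template of [1] and let its dimension grow. Here $\epsilon=\sigma=1$, a tenth of the $n$ components equal $1.1$, and the rest equal $0.9$. Thus $d=0.9n$, $a_i=0.1$ and $s^2=n/1000$. The asymptotic thresholds for $D$, with rounded constants, are as follows.

| Adversary | Some gain is possible above | The gain is free above |
|---|---|---|
| Noise-aware | $0.2414\,d/\ln d$ | $0.2707\,d/\ln d$ |
| Noise-agnostic | $0.0227\,d\,(\ln\ln d/\ln d)^4$ | $0.0453\,d\,(\ln\ln d/\ln d)^4$ |

For the GLRT, the identity $\mathbb E(N+t)_+^2=(1+t^2)Q(-t)+t\phi(t)$ gives $h(0.8)\approx0.370$, $h(1)\approx0.506$ and $h(1.2)\approx0.684$. Under the full attack, $\mathbb E(C_1-C_0)\approx-0.105\,n$. The error of the GLRT therefore tends to one. The exponential decay with dimension noted in [1] requires this mean to be positive, as it is at sufficiently low noise.

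Now let the adversary leave an unknown 5% of the weak coordinates untouched, so that $D=0.032\,d$. Since $h(1.8)-h(0)\approx1.374$, the mean becomes approximately $-0.037\,n$, and the GLRT still fails. The minimax rule still has error $Q(s)$. Detector (13), with a safe vote, has error $o(Q(s))$ and keeps a worst-case error of $(1+o(1))Q(s)$.

## 5. Conclusion

In the Gaussian model studied here, a detector can exploit weak attacks of unknown profile while remaining asymptotically minimax. The required residual energy can be reduced to order $d/\ln d$ against a noise-aware adversary, and to order $d(\ln\ln d/\ln d)^4$ against a noise-agnostic one. No detector can improve these orders or their constants. A trade-off between gaining and remaining minimax is forced between the two thresholds $c_-$ and $c_+$.

The results are asymptotic and do not predict performance in small dimensions. We have not treated the critical values $c=c_\pm$, or the noise-agnostic model when $\sigma$ decreases with $d$. Extensions to correlated noise and to more than two classes are also of interest.
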